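# Dimensionality Reduction for Locally Private Hypothesis Selection: Almost Linear Sample Complexity Without Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

In hypothesis selection, a server must choose among $M$ known distributions one that is nearly the closest to the law of its clients' data. Under local differential privacy, about $M$ clients suffice if the server can question them in several rounds. For a single round, the best previous upper bound with a constant approximation factor is $\tilde O(M^{3/2})$, against a lower bound of order $M\log M$. We close the polynomial gap by running a distance-based selection rule on a linear sketch of the hypotheses. For privacy level $\varepsilon\le1$ and additive error $\alpha$, we prove three results.

1. For every integer $t\ge1$, approximation factor $4t-1$ is attained with $O(t^2M^{1+1/t}\log M/(\alpha\varepsilon)^2)$ clients.
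2. The optimal number of clients, $\Theta(M\log M/(\alpha\varepsilon)^2)$, suffices for factor $8\ln M+1$. This determines the sample complexity when one hypothesis is correct.
3. Every factor below $7$ requires $\Omega(M^2/(\alpha\varepsilon)^2)$ clients for small $\alpha$. Thus $7$ is exactly the smallest factor attainable with subquadratically many clients.

Whether a fixed constant factor is attainable with $M\operatorname{polylog}M$ clients remains open.

## 1 Introduction

Hypothesis selection is a basic task of statistics [DL01]. Given $M$ distributions and samples from an unknown distribution $p$, the goal is to return a hypothesis within total variation distance $C\cdot\mathrm{OPT}+\alpha$ of $p$, where $\mathrm{OPT}$ is the distance of the best hypothesis. In a federated system, each sample belongs to a different client. Local differential privacy (LDP) requires each client to randomize its own message. The easiest protocols to deploy are *non-interactive*: every client sends one message, and no message depends on another.

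The classical selection rules compare all pairs of hypotheses. A private client can contribute little to many comparisons at once, so a direct non-interactive implementation uses $\tilde O(M^2)$ clients. Gopi et al. [GKK+20] reduced this to $\tilde O(M)$ with $O(\log\log M)$ rounds, and Pour, Ashtiani and Asoodeh [PAA24] removed the logarithmic factors. For one round, [GKK+20] gave the lower bound $\Omega(M\log M/(\alpha\varepsilon)^2)$, building on Ullman [Ull18]. They also gave a protocol with $O(M\log^3M/(\alpha^4\varepsilon^2))$ clients under the promise $\mathrm{OPT}=O(\alpha^2/\log M)$.

The closest earlier work is by Kamath, Pour, Regehr and Woodruff [KPRW25], whose one-round bound is the best we know of. They showed that $\tilde O(M^{3/2})$ of the pairwise tests can stand in for all the others, which gives factor $13$ with $\tilde O(M^{3/2}/(\alpha\varepsilon)^2)$ clients. They also showed that the property of triples used in their proof cannot give a smaller exponent. The gap between the exponents $1$ and $3/2$ was left open.

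Our protocol resembles, and Lemma 2.2 adapts, an idea of Zuo et al. [ZLF+26] from Byzantine-robust aggregation. A distance-based rule on $M$ long vectors can be run on a sketch whose size is governed by the dimension of their span. Its decision is then applied to the original vectors, and the embedding carries the guarantee back. Here the long vectors are the hypotheses, and their $\binom M2$ differences span at most $M-1$ dimensions. An embedding of this span already gives the optimal number of clients, but with a poor approximation factor, because $p$ may lie far from the span. Most of our work goes into sketches that also control vectors outside it.

The contributions are the following.

- **Optimal Sample Complexity:** Projecting the pairwise tests onto an $(M-1)$-dimensional space gives factor $8\ln M+1$ with $O(M\log M/(\alpha\varepsilon)^2)$ clients. This matches the lower bound in all three parameters (Theorem 3.4).
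- **Constant Factors at Every Exponent Above One:** Factor $4t-1$ is attained with $O(t^2M^{1+1/t}\log M/(\alpha\varepsilon)^2)$ clients. Already $t=3$ improves both the factor and the exponent of [KPRW25] (Theorem 3.6).
- **A Sharp Threshold:** Every factor below $7$ requires quadratically many clients, whereas factor $7$ needs only $\tilde O(M^{3/2})$ (Theorem 3.8).

**Notation:** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Distributions and functions on a finite set $\mathcal X$ are vectors in $\mathbb R^{\mathcal X}$, and $d_{\rm TV}(p,q)=\frac12\|p-q\|_1$. We put $[M]=\{1,\dots,M\}$ and $\operatorname{sign}(0)=0$.

## 2 Methodology

We first define the problem and the sketches we need, and then describe the protocol.

### 2.1 Problem Setup

**Selection problem:** The hypotheses $q_1,\dots,q_M$ are known distributions on $\mathcal X$. Each of $n$ clients holds a sample from an unknown distribution $p$. Put $\mathrm{OPT}=\min_i d_{\rm TV}(p,q_i)$. A protocol is *$(C,\alpha,\delta)$-accurate* if, for every $p$, with probability at least $1-\delta$ it returns an index $\hat\imath$ such that
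$$d_{\rm TV}(p,q_{\hat\imath})\le C\cdot\mathrm{OPT}+\alpha .$$
Even without privacy, no factor below $3$ is attainable with a sample size independent of the domain [BKM19].

**Privacy model:** A randomizer $\mathcal R$ is $\varepsilon$-LDP if $\Pr[\mathcal R(x)\in S]\le e^\varepsilon\Pr[\mathcal R(x')\in S]$ for all $x,x'$ and all measurable $S$. In a non-interactive protocol, client $\ell$ applies an $\varepsilon$-LDP randomizer $\mathcal R_\ell$ to its sample. All randomizers are fixed before any message is sent. They may depend on the hypotheses and on public coins.

**Pairwise tests:** Let $\mathcal E$ be the set of pairs $e=\{i,j\}$ with $i<j$. Define
$$v_e=q_i-q_j,\qquad d_e=\|v_e\|_1,\qquad f_e=\operatorname{sign}(v_e).$$
The function $f_e$ is the Scheffé test of the pair, and $\langle f_e,v_e\rangle=d_e$.

**Definition 2.1 ($(K,\Gamma)$-Sketch).** Let $P\in\mathbb R^{k\times\mathcal X}$ have columns $\varphi(x)$ with $\|\varphi(x)\|\le1$. We call $P$ a $(K,\Gamma)$-sketch if each $e\in\mathcal E$ has a *decoder* $z_e\in\mathbb R^k$ with
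$$\langle z_e,Pv_e\rangle=d_e,\qquad \|P^\top z_e\|_\infty\le K,\qquad \|z_e\|^2\le\Gamma .$$

The first condition recovers each distance from the sketch. The parameter $K$ will govern the approximation factor, and $\Gamma$ the number of clients.

### 2.2 Algorithm

The random projection used in [ZLF+26] preserves the Euclidean norm, which can be smaller than the $\ell_1$ norm by a factor $\sqrt{|\mathcal X|}$. Its counterpart for total variation is a standard consequence of a theorem of Lewis [Lew78].

**Lemma 2.2 (Subspace Embedding for Total Variation).** *Let $\mathcal V=\operatorname{span}\{q_1,\dots,q_M\}$. There is a matrix $P$ with at most $M$ rows and with columns of norm at most one such that*
$$\|v\|_1/\sqrt M\le\|Pv\|\le\|v\|_1\qquad\text{for all }v\in\mathcal V .$$

*Proof.* See Appendix B. ∎

**Remark 2.3 (Choice of the Sketch).** With $z_e=d_ePv_e/\|Pv_e\|^2$, this matrix is a $(\sqrt M,M)$-sketch. The value of $\Gamma$ has the optimal order, but $K$ is large. Section 3 lowers $K$ to $4\ln M$ at the same order of $\Gamma$, and to a constant at a slightly larger $\Gamma$.

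Fix a sketch and put $\tau=(e^\varepsilon-1)/(e^\varepsilon+1)$. Note that $\tau\ge\varepsilon/3$ for $\varepsilon\le1$. A client with sample $x$ draws $G\sim\mathcal N(0,I_k)$ independently of $x$. It then draws $B\in\{-1,1\}$ with
$$\mathbb E[B\mid G,x]=\tau\,\|\varphi(x)\|\operatorname{sign}\langle G,\varphi(x)\rangle, \tag{1}$$
and sends $(G,B)$. If $G$ is a public coin, the message is a single bit.

The server estimates $Pp$ by
$$\hat y=\frac{\sqrt{\pi/2}}{\tau n}\sum_{\ell=1}^nB_\ell G_\ell . \tag{2}$$
It returns the hypothesis whose sketch is closest to $\hat y$ in the following sense:
$$\hat\imath\in\arg\min_i D_i,\qquad D_i=\max_{e\ni i}\,\bigl|\langle z_e,\hat y-Pq_i\rangle\bigr| . \tag{3}$$
Appendix A lists the steps.

**Remark 2.4 (Origin of the Components).** The randomizer (1) is a Gaussian version of the mechanism of Duchi, Jordan and Wainwright [DJW18]. Answering many queries from one privatized vector is the factorization mechanism of [ENU20]. Rule (3) is a minimum distance estimate [DL01], relaxed as in [KPRW25]. The new ingredients are the sketches.

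## 3 Theoretical Results

We state the assumptions, then the upper bounds, and then the lower bounds. Proofs are in the appendices.

### 3.1 Assumptions

**Assumption 3.1 (Hypotheses).** The domain $\mathcal X$ is finite, $M\ge2$, and the hypotheses are distinct.

Duplicates can be deleted, and no bound on the number of clients depends on $|\mathcal X|$.

**Assumption 3.2 (Samples).** The clients' samples are independent with common law $p$.

No relation between $p$ and the hypotheses is assumed. Both assumptions hold throughout.

### 3.2 Sample Complexity Analysis

The first lemma carries a guarantee in the sketch back to the original distributions.

**Lemma 3.3.** *Given a $(K,\Gamma)$-sketch, the protocol (1)–(3) is non-interactive and $\varepsilon$-LDP. It is $(2K+1,\alpha,\delta)$-accurate whenever*
$$n\ge\frac{2\pi\Gamma}{\tau^2\alpha^2}\ln\frac{M^2}{\delta}.$$

*Proof.* See Appendix B. ∎

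**Theorem 3.4.** *Every family of $M$ hypotheses has a $(4\ln M,\,4M)$-sketch with $k=O(M\log^3M)$ rows. Hence there is a non-interactive $\varepsilon$-LDP protocol that is $(8\ln M+1,\alpha,\delta)$-accurate whenever*
$$n\ge\frac{8\pi M}{\tau^2\alpha^2}\ln\frac{M^2}{\delta}.$$

*Proof.* See Appendix C. ∎

**Remark 3.5.** For constant $\delta$ and $\varepsilon\le1$, the theorem improves the one-round protocol of [GKK+20] in two ways.

- **Number of Clients:** It falls from $O(M\log^3M/(\alpha^4\varepsilon^2))$ to $O(M\log M/(\alpha\varepsilon)^2)$. This is optimal even when $\mathrm{OPT}=0$, by Theorem 3.8(b).
- **Misspecification:** Error $O(\alpha)$ is guaranteed for $\mathrm{OPT}=O(\alpha/\log M)$, in place of $O(\alpha^2/\log M)$.

**Theorem 3.6.** *For every integer $t\ge1$, every family of $M$ hypotheses has a $\bigl(2t-1,\,4(2t-1)^2M^{1+1/t}\bigr)$-sketch with $k=O(M^{1+1/t}\log M)$ rows. Each row is a scaled Scheffé test. Hence there is a non-interactive $\varepsilon$-LDP protocol that is $(4t-1,\alpha,\delta)$-accurate whenever*
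$$n\ge\frac{8\pi(2t-1)^2M^{1+1/t}}{\tau^2\alpha^2}\ln\frac{M^2}{\delta}.$$

*Proof.* See Appendix D. ∎

**Remark 3.7.**

- **The Exponent:** The values $t=1,2,3$ give factors $3,7,11$ with exponents $2,\ 3/2,\ 4/3$. For every $\eta\in(0,1)$, factor $O(1/\eta)$ is attained with $O_\eta(M^{1+\eta}/(\alpha\varepsilon)^2)$ clients.
- **Role of the Span:** Both constructions use the linear relations that make the span small, namely that the vectors $\pm v_e$ sum to zero around every cycle. Theorem 3.4 uses all these relations at once. Theorem 3.6 uses those of cycles with small total length.

### 3.3 Lower Bounds

The exponent must depend on the approximation factor.

**Theorem 3.8.** *There is an absolute constant $c>0$ such that the following holds for $\varepsilon\in(0,1]$ and for all non-interactive $\varepsilon$-LDP protocols, with or without public coins.*

*(a) Let $M\ge2$, $\kappa\in(0,6]$ and $0<\alpha\le2^{-14}\kappa^3$. There are $M$ hypotheses for which $(7-\kappa,\alpha,1/3)$-accuracy requires*
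$$n\ge c\,\kappa^4\,\frac{M^2}{\alpha^2\varepsilon^2}.$$

*(b) Let $M\ge8$ and $0<\alpha\le1/4$. There are $M$ hypotheses for which, whatever $C$ is, $(C,\alpha,1/3)$-accuracy requires $n\ge cM\ln M/(\alpha\varepsilon)^2$. This holds even if $p$ is promised to be one of the hypotheses.*

*Proof.* See Appendix E. Part (b) is known [Ull18, GKK+20], and its short proof is included for completeness. ∎

**Remark 3.9.** Let $\beta(C)$ be the infimum of the $\beta$ such that, for all fixed $\alpha$ and $\varepsilon$, $O(M^\beta)$ clients suffice for factor $C$ in one round. Theorems 3.6 and 3.8 give
$$\beta(C)=2\quad(3\le C<7),\qquad 1\le\beta(C)\le1+\frac1{\lfloor(C+1)/4\rfloor}\quad(C\ge7).$$
So $\beta$ drops by at least $1/2$ exactly at $C=7$, and $\beta(C)\to1$ as $C\to\infty$.

### 3.4 Time Complexity Analysis

Both sketches are built deterministically from the hypotheses, before any client is contacted. We count operations on real numbers.

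- **Theorem 3.4:** There are $O(\log^3M)$ iterations. Each factors one $M\times M$ Laplacian and spends $O(M^2)$ operations per point of $\mathcal X$. The total is $O((M^3+M^2|\mathcal X|)\log^3M)$.
- **Theorem 3.6:** The numbers $\langle f_g,v_e\rangle$ for $g,e\in\mathcal E$ take $O(M^4|\mathcal X|)$ operations. The rest consists of polynomially many greedy spanner computations on $M$ vertices.

After the messages arrive, the server needs $O((n+M^2)k)$ operations.

## 4 Conclusion

Running a minimum distance rule on a sketch of the hypotheses removes the polynomial cost of giving up interaction. Every exponent above one is attainable with a constant approximation factor. The optimal $\Theta(M\log M/(\alpha\varepsilon)^2)$ clients suffice for a logarithmic factor, and $7$ is the smallest factor with subquadratic cost.

Two questions are not settled here. Our factor grows as the exponent approaches one, so we do not decide whether a fixed constant factor is attainable with $M\operatorname{polylog}M$ clients. We also do not determine $\beta(C)$ for any individual $C\ge7$.

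## A Algorithm Workflow

**Input:** hypotheses $q_1,\dots,q_M$, privacy level $\varepsilon$, and $n$ clients. **Output:** an index $\hat\imath$.

1. The server builds $P$ and the decoders as in Appendix C or D, and publishes $P$.
2. In parallel, each client $\ell$ computes $\varphi(x_\ell)$, draws $(G_\ell,B_\ell)$ by (1), and sends it.
3. The server forms $\hat y$ by (2).
4. The server returns the index $\hat\imath$ given by (3).

## B Proofs of Lemmas 2.2 and 3.3

**Proof of Lemma 2.2.** Let $d=\dim\mathcal V\le M$. Lewis's theorem [Lew78] for $\ell_1$ states that $\mathcal V$ has a basis $u_1,\dots,u_d$ such that the vectors $u(x)=(u_1(x),\dots,u_d(x))$ satisfy
$$\sum_{x:\,u(x)\ne0}\frac{u(x)u(x)^\top}{\|u(x)\|}=I_d .$$
Taking traces gives $\sum_x\|u(x)\|=d$. Put $\varphi(x)=u(x)/\|u(x)\|$, with $\varphi(x)=0$ if $u(x)=0$.

If $v(x)=\langle a,u(x)\rangle$, then $Pv=a$. By Cauchy–Schwarz,
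$$\|v\|_1^2\le\Bigl(\sum_x\|u(x)\|\Bigr)\sum_{x:\,u(x)\ne0}\frac{\langle a,u(x)\rangle^2}{\|u(x)\|}=d\,\|a\|^2 .$$
The bound $\|Pv\|\le\|v\|_1$ is the triangle inequality. ∎

**Proof of Lemma 3.3.**

*Privacy.* The law of $G$ does not depend on $x$. Given $G$, each value of $B$ has probability between $(1-\tau)/2$ and $(1+\tau)/2$. The ratio of these bounds is $e^\varepsilon$.

*Concentration.* Let $Y=\sqrt{\pi/2}\,BG/\tau$. For $\varphi\ne0$ we have $\mathbb E[G\operatorname{sign}\langle G,\varphi\rangle]=\sqrt{2/\pi}\,\varphi/\|\varphi\|$. So (1) gives $\mathbb E[Y\mid x]=\varphi(x)$, and $\mathbb EY=Pp$.

Fix $e$ and put $\xi=\langle z_e,Y\rangle$. Then $|\xi|$ is distributed as the absolute value of a centered Gaussian with variance $s^2=\pi\|z_e\|^2/(2\tau^2)\le\pi\Gamma/(2\tau^2)$. By Jensen's inequality and the AM–GM inequality, for every real $u$,
$$\mathbb Ee^{u(\xi-\mathbb E\xi)}\le\mathbb Ee^{u\xi}\;\mathbb Ee^{-u\xi}\le(\mathbb E\cosh u\xi)^2=e^{u^2s^2}.$$
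Chernoff's bound gives
$$\Pr\bigl[|\langle z_e,\hat y-Pp\rangle|>\alpha\bigr]\le2\exp\Bigl(-\frac{n\alpha^2}{4s^2}\Bigr)\le\frac{2\delta}{M^2}.$$
Since $|\mathcal E|\le M^2/2$, with probability at least $1-\delta$ all these deviations are at most $\alpha$. We work on this event.

*Accuracy.* Let $i$ attain $\mathrm{OPT}$. For every $e$,
$$|\langle z_e,P(p-q_i)\rangle|\le\|P^\top z_e\|_\infty\|p-q_i\|_1\le2K\cdot\mathrm{OPT}.$$
Hence $D_{\hat\imath}\le D_i\le2K\cdot\mathrm{OPT}+\alpha$. If $\hat\imath\ne i$, take $e=\{i,\hat\imath\}$. Then
$$\|q_i-q_{\hat\imath}\|_1=|\langle z_e,Pq_i-Pq_{\hat\imath}\rangle|\le D_i+D_{\hat\imath}\le4K\cdot\mathrm{OPT}+2\alpha .$$
Halving and applying the triangle inequality gives $d_{\rm TV}(p,q_{\hat\imath})\le(2K+1)\mathrm{OPT}+\alpha$. ∎

## C Proof of Theorem 3.4

We use two auxiliary lemmas. The first is the standard multiplicative weights argument [FS99]. It turns a guarantee for an average pair into a guarantee for every pair.

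**Lemma C.1.** *Suppose that, for each strictly positive probability vector $\lambda$ on $\mathcal E$, a procedure returns scores $\sigma\in[0,\rho]^{\mathcal E}$ with $\sum_e\lambda_e\sigma_e\ge\gamma>0$. Then $R=\lceil16(\rho/\gamma)\ln M\rceil$ calls produce scores $\sigma^1,\dots,\sigma^R$ with $\frac1R\sum_r\sigma^r_e\ge\gamma/2$ for every $e$.*

*Proof.* In call $r$, take $\lambda_e$ proportional to the weight $\exp(-\sum_{r'<r}\sigma^{r'}_e/\rho)$. For $y\in[0,1]$ we have $\exp(-y)\le1-\frac58y$. So each call multiplies the total weight by at most $\exp(-5\gamma/(8\rho))$.

The initial total weight is $|\mathcal E|\le M^2$. Bounding a single final weight by the total gives
$$\frac1\rho\sum_r\sigma_e^r\ge\frac{5R\gamma}{8\rho}-2\ln M\ge\frac{R\gamma}{2\rho}.\qquad∎$$

For $e=\{i,j\}$ with $i<j$, let $b_e\in\mathbb R^M$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. Given numbers $c_e>0$, let $A$ be the matrix with rows $\sqrt{c_e}\,b_e^\top$, and let $L=A^\top A$. The orthogonal projection onto the column space of $A$ is $\Pi=AL^+A^\top$. It has rank $M-1$. Write $|\Pi|$ for its entrywise absolute value.

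The second lemma is the localization of electrical flows, and it is not ours. Schild, Rao and Srivastava [SRS18] proved it with the bound $O(\log^2M)$. The logarithmic bound and the entropy argument are due to Gurel-Gurevich, Nachmias and Sachdeva [GNS26]. We give the proof in full.

**Lemma C.2.** *For all $c_e>0$, we have $\bigl\||\Pi|\bigr\|\le2\ln M$.*

*Proof.* The matrix $|\Pi|$ is symmetric and nonnegative. By continuity, it suffices to bound $w^\top|\Pi|w$ for unit vectors $w$ with positive entries. Put $\mu_i=\frac12\sum_{e\ni i}w_e^2$, which is a positive probability vector. Let
$$D=\operatorname{diag}(\mu),\qquad H_s=\exp(-sD^{-1}L)\,D^{-1}.$$
The matrix $-D^{-1}L$ generates an irreducible Markov chain that is reversible with respect to $\mu$. Therefore:

- $H_s$ is symmetric, and its entries are positive for $s>0$;
- $H_s\mu=\mathbf 1$ and $H_{2s}=H_sDH_s$;
- $H_s\to\mathbf 1\mathbf 1^\top$ exponentially fast.

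Since $LH_s=-D\frac{d}{ds}H_s$ and $b_g\perp\mathbf 1$, we have $L\int_0^\infty H_sb_g\,ds=b_g$ for each pair $g$. Let $h^{s,m}$ be column $m$ of $H_s$. Then
$$b_e^\top L^+b_g=\int_0^\infty b_e^\top H_sb_g\,ds=2\sum_{m=1}^M\mu_m\int_0^\infty(b_e^\top h^{s,m})(b_g^\top h^{s,m})\,ds .$$
It follows that
$$w^\top|\Pi|w\le2\sum_m\mu_m\int_0^\infty\Bigl(\sum_ew_e\sqrt{c_e}\,|b_e^\top h^{s,m}|\Bigr)^2ds . \tag{4}$$

The logarithmic mean is at most the arithmetic mean, so $(y-y')^2\le\frac{y+y'}2(y-y')(\ln y-\ln y')$ for $y,y'>0$. With $h=h^{s,m}$, Cauchy–Schwarz bounds the integrand in (4) by
$$\Bigl(\sum_{e=\{i,j\}}w_e^2\,\frac{h_i+h_j}2\Bigr)\Bigl(\sum_{e=\{i,j\}}c_e(h_i-h_j)(\ln h_i-\ln h_j)\Bigr).$$
The first factor equals $\sum_i\mu_ih_i=1$. The second equals $(\ln h)^\top Lh=-\frac d{ds}\sum_i\mu_ih_i\ln h_i$.

The sum $\sum_i\mu_ih_i\ln h_i$ tends to $\ln(1/\mu_m)$ as $s\to0$, and to $0$ as $s\to\infty$. So the right side of (4) is at most $2\sum_m\mu_m\ln(1/\mu_m)\le2\ln M$. ∎

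We now prove the theorem. Put $\Lambda=2\ln M$.

**Step 1: a sketch for an average pair.** Fix a positive probability vector $\lambda$ on $\mathcal E$. Define $A$ and $\Pi$ with $c_e=\lambda_e/d_e^2$. Let $\mathbf 1_e$ be the standard basis vector of $\mathbb R^{\mathcal E}$ at $e$, and set
$$F(x)=\bigl(\sqrt{\lambda_e}\,f_e(x)\bigr)_{e\in\mathcal E},\qquad\varphi(x)=\Pi F(x),\qquad z_e=\frac{\Pi\mathbf 1_e}{\sqrt{\lambda_e}}.$$
Then $\|\varphi(x)\|\le\|F(x)\|\le1$. All $\varphi(x)$ and $z_e$ lie in the range of $\Pi$, which we identify isometrically with $\mathbb R^{M-1}$. Put
$$W_e(x)=\langle z_e,\varphi(x)\rangle=\frac{(\Pi F(x))_e}{\sqrt{\lambda_e}},\qquad a_e=\frac{\langle W_e,v_e\rangle}{d_e}.$$
We claim that
$$\sum_e\lambda_ea_e=1,\qquad\sum_e\lambda_e\|z_e\|^2=M-1,\qquad\sum_e\lambda_e\|W_e\|_\infty^2\le\Lambda^2 . \tag{5}$$

For the first identity, let $q(x)=(q_1(x),\dots,q_M(x))$. The vector $Aq(x)$ has entries $\sqrt{\lambda_e}\,v_e(x)/d_e$ and is fixed by $\Pi$. Hence
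$$\sum_e\lambda_ea_e=\sum_x\langle\Pi F(x),Aq(x)\rangle=\sum_x\langle F(x),Aq(x)\rangle=\sum_e\lambda_e\frac{\langle f_e,v_e\rangle}{d_e}=1 .$$

The second sum is $\sum_e\|\Pi\mathbf 1_e\|^2=\operatorname{tr}\Pi=M-1$.

For the third, let $\sqrt\lambda$ be the unit vector with entries $\sqrt{\lambda_e}$. Since every Scheffé test is bounded by one, $\sqrt{\lambda_e}\,\|W_e\|_\infty\le(|\Pi|\sqrt\lambda)_e$. Squaring, summing and applying Lemma C.2 proves (5).

**Step 2: all pairs.** Define
$$\sigma_e=4a_e-\frac{\|W_e\|_\infty^2}{\Lambda^2}-\frac{\|z_e\|^2}{M}.$$
By (5), $\sum_e\lambda_e\sigma_e\ge2$. Whenever $\sigma_e<0$, replace $z_e$ by zero, which raises $\sigma_e$ to zero. Since $a_e\le\|W_e\|_\infty$, we also have $\sigma_e\le4\Lambda^2$.

Apply Lemma C.1 with $\gamma=2$ and $\rho=4\Lambda^2$. It gives $R=O(\log^3M)$ systems $(\varphi^r,(z^r_e)_e)$ whose average score is at least $1$ for every pair. Concatenate them:
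$$\bar\varphi(x)=R^{-1/2}\bigl(\varphi^1(x),\dots,\varphi^R(x)\bigr),\qquad\bar z_e=R^{-1/2}\bigl(z_e^1,\dots,z_e^R\bigr).$$
Let $P$ have columns $\bar\varphi(x)$. These have norm at most one, and $P$ has $R(M-1)$ rows. Moreover,
$$P^\top\bar z_e=\frac1R\sum_rW_e^r,\qquad\|\bar z_e\|^2=\frac1R\sum_r\|z_e^r\|^2 .$$

Put $\bar a_e=\langle\bar z_e,Pv_e\rangle/d_e=\frac1R\sum_ra_e^r$. By convexity of $\|\cdot\|_\infty^2$,
$$\frac{\|P^\top\bar z_e\|_\infty^2}{\Lambda^2}+\frac{\|\bar z_e\|^2}{M}\le4\bar a_e-1\le4\bar a_e^2 .$$
The first inequality also shows that $\bar a_e\ge1/4$. The decoders $\bar z_e/\bar a_e$ therefore make $P$ a $(2\Lambda,4M)$-sketch. Lemma 3.3 gives the protocol. ∎

## D Proof of Theorem 3.6

Put $K=2t-1$ and $m=2M^{1+1/t}$. View $\mathcal E$ as the edge set of the complete graph on $[M]$, with lengths $d_e$. Say that a pair $g$ *covers* a pair $e$ if
$$|\langle f_g,v_e\rangle|\ge d_e/K .$$
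This relation, with a different constant, defines the Scheffé graph of [KPRW25].

We need the greedy spanner of [ADD+93].

**Lemma D.1.** *Every $\mathcal F\subseteq\mathcal E$ has a subset $\mathcal H$ of at most $m$ edges such that the endpoints of each $g\in\mathcal F$ are joined in $\mathcal H$ by a path of total length at most $Kd_g$.*

*Proof.* Scan $\mathcal F$ in order of nondecreasing length. Keep an edge if the edges already kept contain no such path for it.

The result has no cycle with at most $2t$ edges, because the last edge scanned on that cycle would have been rejected. Suppose that it has more than $M(M^{1/t}+1)$ edges. Repeatedly deleting vertices of degree at most $M^{1/t}+1$ then leaves a nonempty graph of minimum degree greater than $M^{1/t}+1$.

From any vertex of this graph there are more than $M$ non-backtracking walks with $t$ edges. Their endpoints are distinct, since there is no cycle with at most $2t$ edges. This is impossible, so at most $M(M^{1/t}+1)\le m$ edges are kept. ∎

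**Step 1: a test covers an edge of every spanner.** Let $\mathcal F$ and $\mathcal H$ be as in Lemma D.1, and let $g\in\mathcal F$. Take the path $e_1,\dots,e_s$ provided for $g$. Telescoping gives $v_g=\sum_j\pm v_{e_j}$. If $g$ covered none of these edges, then
$$d_g=\langle f_g,v_g\rangle\le\sum_j|\langle f_g,v_{e_j}\rangle|<\frac1K\sum_jd_{e_j}\le d_g,$$
a contradiction. So $g$ covers some edge of $\mathcal H$.

**Step 2: one test covers a $1/m$ fraction of any weighting.** Let $\lambda$ be a probability vector on $\mathcal E$. We peel spanners off $\lambda$, in a fractional version of a device from [CLPR10, Kou14].

Start with $\lambda^1=\lambda$. While $\lambda^l\ne0$, let $\mathcal F_l$ be its support, let $\mathcal H_l\subseteq\mathcal F_l$ be given by Lemma D.1, and put
$$\omega_l=\min_{e\in\mathcal H_l}\lambda_e^l,\qquad\lambda^{l+1}=\lambda^l-\omega_l\mathbf 1_{\mathcal H_l}.$$
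Each step removes an edge from the support, so the process stops after at most $|\mathcal E|$ steps. At the end, $\lambda=\sum_l\omega_l\mathbf 1_{\mathcal H_l}$. Summing the entries gives $\sum_l\omega_l\ge1/m$.

Choose $g$ in the last nonempty support. The supports are nested, so $g$ belongs to every $\mathcal F_l$. By Step 1, it covers an edge of every $\mathcal H_l$. Therefore
$$\sum_{e:\ g\text{ covers }e}\lambda_e=\sum_l\omega_l\,\bigl|\{e\in\mathcal H_l:\ g\text{ covers }e\}\bigr|\ge\sum_l\omega_l\ge\frac1m .$$

**Step 3: the sketch.** Apply Lemma C.1 to the scores $\sigma_e=\mathbf 1[g\text{ covers }e]$, with $\rho=1$ and $\gamma=1/m$. We obtain pairs $g_1,\dots,g_R$ with $R=\lceil16m\ln M\rceil$ such that, for every $e$, the set $J_e=\{r:g_r\text{ covers }e\}$ has size at least $R/(2m)$.

Let $P$ have rows $f_{g_r}/\sqrt R$. Its columns have norm at most one. Define $\bar z_e\in\mathbb R^R$ by
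$$(\bar z_e)_r=\frac{\sqrt R}{|J_e|}\operatorname{sign}\langle f_{g_r},v_e\rangle\quad(r\in J_e),\qquad(\bar z_e)_r=0\quad(r\notin J_e).$$
Then $P^\top\bar z_e$ is an average of signed tests that cover $e$. Consequently,
$$\|P^\top\bar z_e\|_\infty\le1,\qquad\bar a_e:=\frac{\langle\bar z_e,Pv_e\rangle}{d_e}\ge\frac1K,\qquad\|\bar z_e\|^2=\frac R{|J_e|}\le2m .$$
The decoders $\bar z_e/\bar a_e$ make $P$ a $(K,2K^2m)$-sketch. Lemma 3.3 gives the protocol. ∎

## E Proof of Theorem 3.8

We use the chi-square contraction method [Ull18, ACT20]. Let $\mu$ be a distribution of full support on a finite set, and let $\mathcal R$ be $\varepsilon$-LDP. Write $\mathcal Rp$ for the law of the message when the sample has law $p$, and put $\nu=\mathcal R\mu$.

Let $r_y(x)$ be the density of $\mathcal R(x)$ with respect to $\nu$ at $y$. Privacy gives $r_y(x)\in[e^{-\varepsilon},e^\varepsilon]$ for $\nu$-almost every $y$.

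Suppose that $\zeta_1,\dots,\zeta_N$ are orthogonal in $L^2(\mu)$ with $\mathbb E_\mu\zeta_a^2\le V$. Suppose also that distributions $p_a^\pm$ satisfy $p_a^+-p_a^-=\zeta_a\mu$. Then $\mathbb E_\mu\zeta_a=0$, and the density of $\mathcal Rp_a^-$ with respect to $\nu$ is at least $e^{-\varepsilon}$. Since $\mathrm{KL}\le\chi^2$,
$$\mathrm{KL}(\mathcal Rp_a^+\,\|\,\mathcal Rp_a^-)\le e^\varepsilon\int\bigl(\mathbb E_\mu[\zeta_a(r_y-1)]\bigr)^2\,d\nu(y).$$
By Bessel's inequality, the sum over $a$ is at most $e^\varepsilon(e^\varepsilon-1)^2V$. This is at most $9\varepsilon^2V$ for $\varepsilon\le1$.

Let $T_a^\pm$ be the law of the transcript, including the public coins, under $p_a^\pm$. Given the coins, the messages are independent. Adding over the clients and averaging over the coins gives
$$\frac1N\sum_{a=1}^N\mathrm{KL}(T_a^+\,\|\,T_a^-)\le\frac{9n\varepsilon^2V}{N}. \tag{6}$$

### E.1 Part (a)

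**The hypotheses.** Put $\theta=\kappa/32$ and $\gamma=16\alpha/\kappa$. The assumptions give $\theta<1/2$ and $\gamma\le\theta^2$.

Let $\mathcal X=\{-1,1\}\times\{0,1/\theta\}^M$, with coordinates $(S,U_1,\dots,U_M)$. Under $\mu$ the coordinates are independent, $S$ is uniform, and $\Pr[U_i=1/\theta]=\theta$. Thus $\mathbb EU_i=1$. All expectations below are under $\mu$.

Split $[M]$ into sets $\mathcal A$ and $\mathcal B$ of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. Define
$$q_i=(1+\gamma SU_i)\mu\quad(i\in\mathcal A),\qquad q_j=\bigl(1+\gamma S(1-U_j)\bigr)\mu\quad(j\in\mathcal B).$$
For $i\in\mathcal A$ and $j\in\mathcal B$, define
$$p_{ij}^+=q_i-\tfrac\gamma2SU_iU_j\,\mu,\qquad p_{ij}^-=q_j+\tfrac\gamma2SU_iU_j\,\mu .$$
All these measures have mass one, because $S$ is centered and independent of the other coordinates. They are nonnegative because $\gamma(1/\theta+1/(2\theta^2))\le\gamma/\theta^2\le1$.

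**Accuracy forces the correct side.** We have $d_{\rm TV}(p_{ij}^+,q_i)=d_{\rm TV}(p_{ij}^-,q_j)=\gamma/4$. So $\mathrm{OPT}\le\gamma/4$ for both distributions.

Let $j'\in\mathcal B$, possibly equal to $j$, and put $Z=U_i+U_{j'}-1$. Then
$$d_{\rm TV}(p_{ij}^+,q_{j'})=\tfrac\gamma2\,\mathbb E\bigl|Z-\tfrac12U_iU_j\bigr| .$$
The variable $Z$ has mean $1$. It equals $-1$ with probability $(1-\theta)^2$ and is positive otherwise. Hence $\mathbb E|Z|=1+2(1-\theta)^2\ge3-4\theta$.

The event $\Omega=\{U_iU_j\ne0\}$ has probability $\theta^2$, and $|Z|\le2/\theta$ always. Therefore
$$\mathbb E\bigl|Z-\tfrac12U_iU_j\bigr|\ge\mathbb E|Z|+\tfrac12\mathbb E[U_iU_j]-2\,\mathbb E\bigl[|Z|\mathbf 1_\Omega\bigr]\ge\tfrac72-8\theta .$$
It follows that
$$d_{\rm TV}(p_{ij}^+,q_{j'})\ge\frac\gamma4\Bigl(7-\frac\kappa2\Bigr)=(7-\kappa)\frac\gamma4+2\alpha>(7-\kappa)\mathrm{OPT}+\alpha .$$
So under $p_{ij}^+$, every acceptable output lies in $\mathcal A$. The same calculation with $Z=U_{i'}+U_j-1$, for $i'\in\mathcal A$, shows that under $p_{ij}^-$ every acceptable output lies in $\mathcal B$.

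An accurate protocol must therefore have $d_{\rm TV}(T_{ij}^+,T_{ij}^-)\ge1/3$. By Pinsker's inequality,
$$\mathrm{KL}(T_{ij}^+\,\|\,T_{ij}^-)\ge2/9\qquad\text{for all }(i,j)\in\mathcal A\times\mathcal B. \tag{7}$$

**The differences are orthogonal.** Direct expansion gives
$$p_{ij}^+-p_{ij}^-=\zeta_{ij}\,\mu,\qquad\zeta_{ij}=-\gamma S(1-U_i)(1-U_j).$$
The variables $1-U_i$ are independent and centered, so the $\zeta_{ij}$ are pairwise orthogonal. Also $\mathbb E\zeta_{ij}^2=\gamma^2(1/\theta-1)^2\le\gamma^2/\theta^2$.

Apply (6) with $N=|\mathcal A||\mathcal B|\ge M^2/5$ and $V=\gamma^2/\theta^2=2^{18}\alpha^2/\kappa^4$. Together with (7), this gives
$$n\ge\frac{2N}{81\,\varepsilon^2V}\ge\frac{\kappa^4M^2}{405\cdot2^{17}\,\alpha^2\varepsilon^2}.\qquad∎$$

### E.2 Part (b)

Let $\mu$ be uniform on $\{-1,1\}^M$, and let $q_i=(1+4\alpha x_i)\mu$. Distinct hypotheses are at total variation distance $2\alpha$. So when $p=q_i$, an accurate protocol returns $i$ with probability at least $2/3$.

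Let $i$ be uniform in $[M]$, and let $I$ be its mutual information with the transcript. Fano's inequality gives $I\ge\frac23\ln M-\ln2\ge\frac13\ln M$ for $M\ge8$.

On the other hand, $I$ is at most the average KL divergence of the transcript laws from any fixed law. The functions $4\alpha x_i$ are orthogonal, so (6) with $p_i^+=q_i$ and $p_i^-=\mu$ gives $I\le144\,n\varepsilon^2\alpha^2/M$. Hence
$$n\ge\frac{M\ln M}{432\,\alpha^2\varepsilon^2}.\qquad∎$$
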